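# A Hybrid Three-Term Conjugate Gradient Method with Optimal Convex Rates under Every Wolfe-Powell Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient (CG) methods are normally run with a Wolfe-Powell line search, but their standard theory gives no advantage over steepest descent. We construct a hybrid three-term CG method that is accelerated for every choice of Wolfe-Powell steps. For a convex function with Lipschitz gradient and bounded initial level set, it reaches accuracy $\varepsilon$ in $O(\varepsilon^{-1/2})$ iterations. If the function is also strongly convex, with condition number $\kappa$, it needs $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. Both orders are optimal among methods that move in the span of their gradients. For a nonconvex function that is bounded below and has Lipschitz gradient and Hessian, a weighted average of iterates is $\varepsilon$-stationary within $O(\varepsilon^{-7/4})$ iterations. Each iteration uses one line search, and no constant of the problem has to be known. On strictly convex quadratics with exact searches, the method coincides with linear CG between restarts.

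## 1. Introduction

Nonlinear CG methods are designed for the problem

$$\min\{f(x): x\in\mathbb R^n\},\tag{1}$$

where $f$ has a continuous gradient $g$. Writing $g_k=g(x_k)$, they generate

$$x_{k+1}=x_k+\alpha_kd_k,\tag{2}$$

and the classical direction is

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{3}$$

The weak Wolfe-Powell (WWP) line search [1] accepts any $\alpha_k>0$ with

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\tag{4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{5}$$

where $0<\delta<\sigma<1$. The strong (SWP) version also requires $g_{k+1}^Td_k\le\sigma|g_k^Td_k|$. Hence a result for all WWP steps covers all SWP steps.

The Fletcher-Reeves (FR) [2] and Polak-Ribière-Polyak (PRP) [3] coefficients are

$$\beta_k^{\rm FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{\rm PRP}=\frac{g_k^T(g_k-g_{k-1})}{\|g_{k-1}\|^2}.\tag{6}$$

Both extend the linear CG method of Hestenes and Stiefel [4]. Al-Baali [5] established convergence of FR under SWP with $\sigma<1/2$. Powell [6] showed that PRP can fail, and Gilbert and Nocedal [7] analysed its nonnegative truncation. Alhawarat, Mamat, Rivaie, and Salleh [8] switch between PRP and a modified formula by comparing $|g_k^Tg_{k-1}|$ with $\|g_k\|^2$. Their aim is to keep the efficiency of exact-search CG with an inexpensive SWP search. Their convergence result, like those of [5, 7], has the form $\liminf\|g_k\|=0$ and does not measure efficiency.

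For smooth convex functions the benchmark is the optimal rate of Nemirovski and Yudin [9] and Nesterov [10]. Even with exact searches, FR and PRP can do no better than steepest descent on suitable examples [9, 11]. Accelerated relatives of CG exist, but they ask for more than (4) and (5):

- Subspace methods solve a small minimization problem, either exactly [9] or to a relative tolerance that shrinks with the condition number or iteration count [12].
- The methods of [13, 14] are built on exact one-dimensional minimization. The method of [15] uses a special bisection, at a logarithmic cost.
- Karimi and Vavasis [16] combine CG steps with accelerated gradient steps, whose lengths come from a known or estimated Lipschitz constant.

We show that (4) and (5) are enough. Our method chooses only directions, and an adversary may choose the WWP steps. It still attains the optimal convex and strongly convex orders, with no logarithmic loss. The direction is formed from $g_k$, $g_{k-1}$, and $d_{k-1}$, the vectors that PRP already stores. As in [8], the hybrid is governed by $g_k^Tg_{k-1}$, but here the test switches on an extra gradient term.

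Section 2 gives the direction and the algorithm. Section 3 proves the convergence rates, with the main results in Theorems 8 and 10. Section 4 discusses sharpness and limitations, and Section 5 concludes.

## 2. Motivation and the Hybrid Direction

We start from the shortest residual form of CG, due to Wolfe [17] and Lemaréchal [18]; see also [19]. Put $q_1=g_1$, and let $q_k$ be the shortest vector on the segment from $q_{k-1}$ to $g_k$:

$$q_k=(1-w_k)q_{k-1}+w_kg_k,\qquad w_k=\min\Big\{1,\max\Big\{0,\frac{q_{k-1}^T(q_{k-1}-g_k)}{\|q_{k-1}-g_k\|^2}\Big\}\Big\}.\tag{7}$$

We take $w_k=0$ if $g_k=q_{k-1}$. Throughout, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

For motivation, suppose that $f$ is convex with $L$-Lipschitz gradient and that the searches along $-q_k$ are exact. Then $\|q_k\|^{-2}=\|q_{k-1}\|^{-2}+\|g_k\|^{-2}$. A short gradient shortens $q_k$. A long gradient does not, so it ought to produce a decrease of $f$. There are two cases.

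*Case A.* Suppose that

$$g_k^Tg_{k-1}\le\tfrac12\|g_k\|^2.\tag{8}$$

Then $g_k^Ty_{k-1}\ge\frac12\|g_k\|^2$, so $\|g_k\|\le2\|y_{k-1}\|$. The last step decreased $f$ by at least $\|y_{k-1}\|^2/(2L)$. A long gradient has therefore already produced the required decrease.

*Case B.* If (8) fails, the gradient may be long and almost unchanged, and neither kind of progress need occur. FR then takes very short steps, while PRP-type formulas nearly discard the old direction. We keep $q_k$ but search along $-q_k-\omega g_k$. If the gradient again changes little, then $g_{k+1}^Tq_k\approx-\omega\|g_k\|^2$. Rule (7) now reduces $\|q_k\|^2$ by a fraction of order at least $\omega$, however long the gradient is.

Accordingly, let $\eta=1-\sigma$ and $\bar\omega_k=\min\{1,36/(\eta^2k)\}$, and define

$$d_k=-q_k-\omega_kg_k,\qquad \omega_k=\begin{cases}0,&\text{if }k=1\text{ or (8) holds},\\ \bar\omega_k,&\text{otherwise}.\end{cases}\tag{9}$$

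Eliminating $q_k$ gives the three-term recurrence

$$d_k=-(w_k+\omega_k)g_k+(1-w_k)d_{k-1}+(1-w_k)\omega_{k-1}g_{k-1}.\tag{10}$$

Test (8) is a one-sided form of Powell's restart test [20] and of the test in [8]. The term $\omega_kg_k$ enters the direction but not the aggregate $q_k$. It plays the role of the predicted gradient in optimistic online methods [21].

The method runs in cycles, and $k$ always counts steps within the current cycle. The whole method stops if it meets a zero gradient.

**Algorithm 1** (a cycle of length $N$).

*Step 1.* Call the current point $x_1$. Set $q_1=g_1$ and $k=1$.

*Step 2.* Form $d_k$ by (9), take any $\alpha_k$ satisfying (4) and (5), and apply (2).

*Step 3.* If $k=N$, end the cycle. Otherwise increase $k$ by one and compute $q_k$ by (7).

*Step 4.* If $q_k=0$, end the cycle. Otherwise return to Step 2.

The *length* of a cycle means $N$, even if it ends early. Its *decrease* $D$ is the total reduction of $f$, and its *score* is

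$$\chi=\frac{D}{\sum_k\alpha_k|g_k^Td_k|}.\tag{11}$$

By (4), $\chi\ge\delta$. If $f$ is convex, then $\chi\le1$.

**Algorithm 2** (the complete method).

*Step 1.* Given $x^0$, set $N_1=1$ and $i=1$.

*Step 2.* Run *main* cycles of length $N_i$ until their scores add up to at least $3$.

*Step 3.* Run *auxiliary* cycles, the $j$th since the start having length $\lceil j^{1/6}\rceil$. Run as many as possible without letting the total length of all auxiliary cycles exceed that of all main cycles.

*Step 4.* Let $D_i$ be the decrease of $f$ during Steps 2 and 3, which form *stage* $i$. Set $N_{i+1}=2N_i$ if $i\ge2$ and $D_i>D_{i-1}/2$, and $N_{i+1}=N_i$ otherwise. Increase $i$ and return to Step 2.

A stage contains at most $\lceil3/\delta\rceil$ main cycles. Adjusting a restart length by comparing successive decreases is an idea from [22, 23]. Step 3 is needed only for the nonconvex rate.

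**Lemma 3.** *On a strictly convex quadratic with exact line searches, each cycle generates the linear CG iterates from its first point.*

*Proof.* Put $w_1=1$ and argue by induction. If $x_1,\dots,x_k$ are linear CG iterates, their gradients are mutually orthogonal [4]. Hence $\omega_k=0$ and $g_k^Tq_{k-1}=0$. By (7),

$$\|q_k\|^2=w_k\|g_k\|^2,\qquad \frac{1-w_k}{w_k}=\frac{\|g_k\|^2}{\|q_{k-1}\|^2}=\frac{\beta_k^{\rm FR}}{w_{k-1}}.$$

Thus $d_k/w_k=-g_k+\beta_k^{\rm FR}d_{k-1}/w_{k-1}$, which is the linear CG recurrence. $\square$

## 3. Global Convergence and Rates with the WWP Line Search

We use the following assumptions. The last is needed only for convex functions.

*Assumption 1.* The function $f$ is continuously differentiable on $\mathbb R^n$ and $f^*=\inf f>-\infty$. We write $F_0=f(x^0)-f^*$.

*Assumption 2.* For some $L>0$ and $\nu\in(0,1]$, $\|g(x)-g(z)\|\le L\|x-z\|^\nu$ for all $x,z\in\mathbb R^n$.

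*Assumption 3.* The set $X^*$ of minimizers is nonempty. For some $R>0$ and $\theta\in[0,1/(1+\nu)]$,

$$\operatorname{dist}(x,X^*)\le R\,(f(x)-f^*)^\theta\quad\text{whenever }f(x)\le f(x^0).\tag{12}$$

A bounded initial level set gives (12) with $\theta=0$. Strong convexity with modulus $\mu$ gives it with $\theta=1/2$ and $R^2=2/\mu$.

Assumption 1 is in force throughout, so WWP steps exist along descent directions. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $\delta,\sigma$, and, in the convex results, on $\nu,\theta$.

Within a cycle put

$$\begin{gathered}Q_k=\|q_k\|^2,\qquad b_k=g_k^Tq_k,\qquad h_k=-g_k^Td_k=b_k+\omega_k\|g_k\|^2,\\ \Delta_k=f(x_k)-f(x_{k+1}),\qquad t_k=\frac{y_k^Td_k}{h_k},\qquad Z_k=\frac{\|y_k\|^2}{t_k}.\end{gathered}\tag{13}$$

**Lemma 4.** *The sequence $Q_k$ is nonincreasing, and $b_k=Q_k$ whenever $q_k\ne q_{k-1}$. At every step,*

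$$0<Q_k\le b_k\le h_k,\qquad -q_k^Td_k\le h_k,\qquad \|d_k\|^2\le2h_k,\tag{14}$$

$$t_k\ge\eta,\qquad h_k\le 2Z_k/\eta,\tag{15}$$

$$\alpha_kh_k\le\frac{\Delta_k}{\delta},\qquad \|s_k\|\le\frac{\sqrt2\,\Delta_k}{\delta\|q_k\|}.\tag{16}$$

*In particular, $d_k$ is a descent direction. Under Assumption 2 with $\nu=1$,*

$$h_k\le 2L\Delta_k/(\delta\eta).\tag{17}$$

*Proof.* Minimality of $q_k$ gives $Q_k\le Q_{k-1}$, $\|q_k\|\le\|g_k\|$, and $q_k^T(g_k-q_k)\ge0$. The last inequality is an equality if $w_k>0$. Hence $Q_k\le b_k\le\|g_k\|^2$, and

$$-q_k^Td_k=Q_k+\omega_kb_k\le h_k,\qquad \|d_k\|^2=-q_k^Td_k+\omega_kh_k\le2h_k.$$

Condition (5) says that $t_k\ge\eta$. Also $t_k^2h_k^2\le\|y_k\|^2\|d_k\|^2\le2t_kZ_kh_k$, which proves (15).

Condition (4) is the first part of (16). The second part follows from $\|s_k\|\le\alpha_k\sqrt{2h_k}$ and $h_k\ge Q_k$.

Finally, if $\nu=1$, then $\eta h_k\le y_k^Td_k\le L\alpha_k\|d_k\|^2\le2L\Delta_k/\delta$. $\square$

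The next lemma is the central estimate. It needs neither convexity nor Assumption 2.

**Lemma 5.** *Suppose that a cycle takes at least $2k$ steps and that $\|q_{2k}\|>\|q_k\|/2$. Let $I$ be a set of at least $3k/4$ consecutive integers in $[k,2k)$. Then*

$$k^{3/2}\|q_k\|\le C\sum_{j\in I}\sqrt{Z_j}.\tag{18}$$

*Proof.* Put $r_j=b_j/Q_j\ge1$ and $\zeta_j=\bar\omega_jZ_j/Q_j$. For $j\in I$ we have $1/(2k)\le\bar\omega_j\le36/(\eta^2k)$ and $Q_j>Q_k/4$. By (14) and (15),

$$1\le r_j\le\frac{4k\zeta_j}{\eta},\qquad \zeta_j\le\frac{CZ_j}{kQ_k}.\tag{19}$$

It therefore suffices to prove

$$k\le C\sum_{j\in I}\sqrt{\zeta_j}.\tag{20}$$

The first part of (19) gives (20) when $k$ is below any fixed bound depending on $\eta$. We may thus assume that $k$ is large, and in particular that $k\ge36/\eta^2$.

From (9) and (13), $g_{j+1}^Tq_j=b_j-t_jh_j-\omega_jy_j^Tg_j$. Since $|y_j^Tg_j|\le\frac12(t_j\|g_j\|^2+Z_j)$, we obtain

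$$g_{j+1}^Tq_j\le(1-t_j)b_j-\tfrac12t_j\omega_j\|g_j\|^2+\tfrac12\zeta_jQ_j.\tag{21}$$

If $q_{j+1}\ne q_j$, then $r_{j+1}=1$. Otherwise $r_{j+1}=g_{j+1}^Tq_j/Q_j$. Consequently,

$$r_{j+1}\le\max\{1,\sigma r_j+\zeta_j/2\}\le(1+\zeta_j)r_j.\tag{22}$$

Assign each $j\in I$ to the first of the following cases that applies. Let $n_1,\dots,n_4$ be the numbers of indices in these cases, and put

$$\lambda=\ln(1+\eta/8),\qquad \Sigma=\sum_{j\in I}\ln(1+\zeta_j).$$

*Case 1* ($\zeta_j>\eta/8$). Clearly $\lambda n_1\le\Sigma$.

*Case 2* ($r_j>1+\eta/8$). Here $\zeta_j\le\eta/8$, so (22) gives

$$r_{j+1}\le\max\{1,(1-15\eta/16)r_j\}\le r_j/(1+\eta/8).$$

Thus $\ln r_j$ falls by at least $\lambda$ at each such index. At any other index it rises by at most $\ln(1+\zeta_j)$. It is never negative, and by (19) its value at the first index of $I$ is at most $\ln(4k/\eta)+\Sigma$. Therefore

$$\lambda n_2\le\ln(4k/\eta)+2\Sigma.$$

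*Case 3* ($\omega_j=0$ and $\omega_{j+1}>0$). No two such indices are consecutive, so $n_3\le(|I|+1)/2$.

*Case 4* (all remaining indices). Now $\zeta_j\le\eta/8$ and $r_j\le1+\eta/8$. By (21) and $t_j\ge\eta$, the number $\Gamma=Q_j-g_{j+1}^Tq_j$ satisfies

$$\Gamma\ge\big(t_j-(r_j-1)-\tfrac12\zeta_j\big)Q_j+\tfrac12t_j\omega_j\|g_j\|^2\ge\tfrac{13}{16}t_jQ_j+\tfrac12\eta\omega_j\|g_j\|^2.\tag{23}$$

Let $w=\eta\bar\omega_j/4\le1/4$. If $\omega_j=\bar\omega_j$, use $\|g_{j+1}\|^2\le2\|g_j\|^2+2t_jZ_j$. If $\omega_j=0$, then (8) holds at $j+1$, because Case 3 is excluded. In that event $\|g_{j+1}\|^2\le4\|y_j\|^2=4t_jZ_j$. Either way,

$$w\|g_{j+1}\|^2\le\tfrac12\eta\omega_j\|g_j\|^2+\tfrac18t_jQ_j.\tag{24}$$

By minimality of $q_{j+1}$, followed by (23) and (24),

$$\begin{aligned}Q_{j+1}&\le\|(1-w)q_j+wg_{j+1}\|^2\\&=(1-w^2)Q_j-2w(1-w)\Gamma+w^2\|g_{j+1}\|^2\\&\le Q_j-w\big(\tfrac32\Gamma-w\|g_{j+1}\|^2\big)\le(1-w\eta)Q_j.\end{aligned}$$

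Here $w\eta=9/j\ge9/(2k)$. If $n_4\ge k/3$, then $Q_{2k}\le e^{-3/2}Q_k<Q_k/4$, contrary to the hypothesis. Hence $n_4<k/3$.

It follows that $n_1+n_2\ge(|I|-1)/2-k/3\ge k/24-1/2$. Cases 1 and 2 now give

$$\lambda(k/24-1/2)\le\ln(4k/\eta)+3\Sigma.$$

For large $k$ this implies $k\le C\Sigma$. Since $\ln(1+\zeta)\le\sqrt\zeta$, (20) follows. $\square$

**Theorem 6.** *If a cycle takes at least $m$ steps, then*

$$m^2\|q_m\|^2\le C\sum_{j=1}^mZ_j.\tag{25}$$

*Proof.* Let $V=\sum_{j\le m}Z_j$ and $U_k=k\|q_k\|$. By (14) and (15), $U_1\le C\sqrt V$.

Let $2k\le m$. If $\|q_{2k}\|\le\|q_k\|/2$, then $U_{2k}\le U_k$. Otherwise Lemma 5 and the Cauchy-Schwarz inequality give $U_{2k}\le2U_k\le C\sqrt V$. Hence $U_{2k}\le\max\{U_k,C\sqrt V\}$, and so $U_k\le C\sqrt V$ for every power of two $k\le m$. For the largest such $k$ we have $U_m\le2U_k$. $\square$

We next apply (25) to convex functions. Put

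$$\tau=1-\theta(1+\nu)\in[0,1],\qquad p=\frac{1+3\nu}{2\nu}.$$

**Lemma 7.** *Let $f$ be convex and let Assumptions 1–3 hold. There is a constant $C_1\ge1$ such that, with*

$$N_*(F)=\big(C_1LR^{1+\nu}F^{-\tau}\big)^{2/(1+3\nu)},$$

*every cycle of length $N$ that starts with gap $F=f(x_1)-f^*\in(0,F_0]$ has decrease*

$$D\ge F\min\{\chi/2,\ (N/N_*(F))^p\}.\tag{26}$$

*Moreover, $N_*$ is nonincreasing and $N_*(F_0)\ge1$.*

*Proof.* If the cycle meets a zero gradient, then $D=F$ and (26) is clear. Assume that it does not.

Let $\ell_1$ be the linearization of $f$ at $x_1$, and set

$$\ell_k(x)=(1-w_k)\ell_{k-1}(x)+w_k\big(f(x_k)+g_k^T(x-x_k)\big).$$

Each $\ell_k$ is an affine minorant of $f$ with gradient $q_k$. Since $f(x_{k+1})\ge\ell_k(x_{k+1})$, (14) gives

$$\ell_{k+1}(x_{k+1})\ge\ell_k(x_{k+1})\ge\ell_k(x_k)-\alpha_kh_k.$$

By (11), $\ell_k(x_k)\ge f(x_1)-D/\chi$. Evaluating $\ell_k$ at the minimizer nearest to $x_k$ yields

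$$F\le D/\chi+\|q_k\|RF^\theta.\tag{27}$$

If the cycle ends with $q_k=0$, this proves (26). Assume from now on that it takes $N$ steps.

Assumption 2 gives $f(z)\le f(x)+g(x)^T(z-x)+L\|z-x\|^{1+\nu}/(1+\nu)$. Apply this bound at $x_{j+1}$ to the convex function $f(x)-g_j^Tx$, which is minimized at $x_j$, and minimize over $z$. The result is

$$f(x_{j+1})-f(x_j)-g_j^Ts_j\ge\frac{\nu}{1+\nu}L^{-1/\nu}\|y_j\|^{1+1/\nu}.$$

By convexity the left side is at most $y_j^Ts_j=t_j\alpha_jh_j\le t_j\Delta_j/\delta$. Since $t_j\ge\eta$ and $2\nu/(1+\nu)\le1$, it follows that

$$Z_j\le C(L^{1/\nu}\Delta_j)^{2\nu/(1+\nu)}.$$

Theorem 6 and Jensen's inequality now give

$$\|q_N\|^{1+\nu}\le CLD^\nu N^{-(1+3\nu)/2}.\tag{28}$$

By (27), either $D\ge\chi F/2$ or $\|q_N\|\ge F^{1-\theta}/(2R)$. In the second case, (28) gives $(D/F)^\nu\ge(N/N_*(F))^{(1+3\nu)/2}$ for a suitable $C_1\ge1$. This proves (26).

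Monotonicity of $N_*$ is clear. Finally, $F_0\le L\operatorname{dist}(x^0,X^*)^{1+\nu}\le LR^{1+\nu}F_0^{1-\tau}$, so $N_*(F_0)\ge1$. $\square$

**Theorem 8.** *Let $f$ be convex, let Assumptions 1–3 hold, and let $0<\varepsilon<F_0$. For every choice of steps satisfying (4) and (5), Algorithm 2 reaches an iterate with $f-f^*\le\varepsilon$ within*

$$\begin{cases}C\big(LR^{1+\nu}\varepsilon^{-\tau}\big)^{2/(1+3\nu)},&\tau>0,\\[2pt] C\big(LR^{1+\nu}\big)^{2/(1+3\nu)}\big(1+\ln(F_0/\varepsilon)\big),&\tau=0\end{cases}\tag{29}$$

*iterations. In particular, for an $L$-Lipschitz gradient the number of iterations is at most*

1. *$C\sqrt{LR^2/\varepsilon}$, if the initial level set lies within distance $R$ of $X^*$;*
2. *$C\sqrt{L/\mu}\,\big(1+\ln(F_0/\varepsilon)\big)$, if $f$ is $\mu$-strongly convex.*

*In these two bounds, $C$ depends only on $\delta$ and $\sigma$.*

*Proof.* Let $F_i$ be the gap at the start of stage $i\ge1$. We first bound the cycle lengths and then count the stages of each length.

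Suppose that $N_i\ge N_*(F_i/3)$. Then $F_{i+1}\le F_i/3$. Otherwise every main cycle of stage $i$ would start with gap above $F_i/3$, and by (26) would multiply the gap by at most $1-\chi/2$. The scores sum to at least $3$, so we would have $F_{i+1}\le e^{-3/2}F_i<F_i/3$, a contradiction. It follows that $D_{i+1}\le F_{i+1}\le D_i/2$, and the length is not doubled after stage $i+1$.

A doubling after stage $i+1$ therefore implies

$$N_{i+2}\le4N_i<4N_*(F_i/3)\le36N_*(F_{i+2}).$$

Since $N_1=N_2=1\le N_*(F_0)$, induction gives

$$N_i\le36N_*(F_i)\quad\text{for every stage }i.\tag{30}$$

Consider only the stages with $F_i>\varepsilon$. Their lengths are powers of two not exceeding $\bar N=36N_*(\varepsilon)$. Those of a given length $N$ are consecutive, say $i_0,\dots,i_1$. For $i_0<i<i_1$ there is no doubling after stage $i$, so $D_i\le D_{i-1}/2$. On the other hand, $D_{i_0}\le F_{i_0}$, and (26) gives

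$$D_i\ge\tfrac12\delta\varepsilon\,(N/\bar N)^p\qquad(i_0\le i\le i_1).$$

The number of these stages is therefore at most

$$C\big(1+\ln(\bar N/N)+\ln(F_{i_0}/\varepsilon)\big).\tag{31}$$

If $\tau=0$, bound the last term by $\ln(F_0/\varepsilon)$. If $\tau>0$, then (30) gives $N\le\bar N(\varepsilon/F_{i_0})^{2\tau/(1+3\nu)}$, so the last term is at most $C\ln(\bar N/N)$.

The main cycles of each of these stages have total length at most $\lceil3/\delta\rceil N$. The sum of $N(1+\ln(\bar N/N))$ over powers of two $N\le\bar N$ is at most $C\bar N$. The auxiliary cycles at most double the total length. This proves (29). The special cases are $(\nu,\theta)=(1,0)$ and $(1,1/2)$. $\square$

Without convexity, $Z_j$ need not be bounded by a multiple of $\Delta_j$. The next lemma shows that the estimate for $q_m$ survives when the Hessian is nearly constant along the cycle, even if it is indefinite.

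**Lemma 9.** *Let Assumptions 1 and 2 hold with $\nu=1$. Suppose that a cycle with decrease $D$ takes at least $m$ steps. Suppose also that a symmetric matrix $A$ with $\|A\|\le L$ satisfies*

$$\|y_j-As_j\|\le(L/m)\|s_j\|\qquad(j<m).\tag{32}$$

*Then $m\|q_m\|\le C_2\sqrt{LD}$, where $C_2$ depends only on $\delta$ and $\sigma$.*

*Proof.* By (17), $Q_1\le CLD$. As in the proof of Theorem 6, it suffices to show that $k\|q_k\|\le C\sqrt{LD}$ whenever $k$ is a power of two, $2k\le m$, and $\|q_{2k}\|>\|q_k\|/2$. Write $Q=Q_k$. The claim is immediate unless

$$k\ge8,\qquad LD\le k^2Q,\tag{33}$$

so we assume (33). For $k\le j<2k$, (14) and (16) give

$$\alpha_j\le C\Delta_j/Q,\qquad \|s_j\|\le C\Delta_j/\sqrt Q.\tag{34}$$

We first choose the interval $I$. By averaging, there are indices $k_1\in(k,9k/8]$ and $k_2\in[15k/8,2k)$ at which $\Delta_{j-1}+\Delta_j\le16D/k$. Let $j$ be either of them.

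- If $\omega_j>0$, then (17) gives $\|g_j\|^2\le2kh_j\le CLD$.
- If $\omega_j=0$, then (8) and (34) give $\|g_j\|\le2L\|s_{j-1}\|\le CLD/(k\sqrt Q)$.

In both cases (33) yields

$$\|g_j\|\le Ck\sqrt Q\qquad(j=k_1,k_2).\tag{35}$$

Take $I=[k_1,k_2)$, which contains at least $3k/4$ integers.

Next we control the negative curvature. Let $\Pi$ be the orthogonal projector onto the span of the eigenvectors of $A$ with negative eigenvalues. Put $B=-A\Pi\succeq0$ and $\Theta_j=g_j^T\Pi q_j$. For $j\in I$, (7), (32), and (34) give

$$\begin{aligned}\Theta_{j+1}-\Theta_j&=y_j^T\Pi q_j+w_{j+1}\big(\|\Pi g_{j+1}\|^2-g_{j+1}^T\Pi q_j\big)\\&\ge-\alpha_jd_j^TBq_j-CL\Delta_j/k-Q/4.\end{aligned}$$

Since $d_j+q_j=-\omega_jg_j$,

$$-2d_j^TBq_j\ge d_j^TBd_j-L\omega_j^2\|g_j\|^2.$$

Also $\alpha_j\omega_j^2\|g_j\|^2\le\omega_j\alpha_jh_j\le C\Delta_j/k$. Summing over $I$ and using (33) and (35), we obtain

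$$S:=\sum_{j\in I}\alpha_jd_j^TBd_j\le2|\Theta_{k_1}|+2|\Theta_{k_2}|+\frac{kQ}{2}+\frac{CLD}{k}\le CkQ.\tag{36}$$

Finally we bound $Z_j$. Because $A^2\preceq L(A+2B)$, (32) implies

$$\|y_j\|^2\le2Ly_j^Ts_j+4Ls_j^TBs_j+4L^2\|s_j\|^2/k.$$

Divide by $t_j\ge\eta$ and recall that $y_j^Ts_j\le t_j\Delta_j/\delta$. This gives

$$Z_j\le CL\big(\Delta_j+\alpha_j^2d_j^TBd_j+L\|s_j\|^2/k\big).$$

By the Cauchy-Schwarz inequality, (33), (34), and (36),

$$\sum_{j\in I}\sqrt{Z_j}\le C\sqrt L\left(\sqrt{kD}+\sqrt{\frac{DS}{Q}}+D\sqrt{\frac{L}{kQ}}\right)\le C\sqrt{kLD}.$$

Lemma 5 now gives $k\|q_k\|\le C\sqrt{LD}$. $\square$

Following Li and Lin [24], we test stationarity at an average of iterates. Within each cycle define

$$\bar x_1=x_1,\qquad \bar x_k=(1-w_k)\bar x_{k-1}+w_kx_k.$$

**Theorem 10.** *Let Assumptions 1 and 2 hold with $\nu=1$. For every choice of steps satisfying (4) and (5), Algorithm 2 has the following properties.*

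1. *Either it stops at a stationary point, or the gradients at the first points of its cycles tend to zero.*
2. *Suppose also that $\nabla^2f$ is $\rho$-Lipschitz, with $\rho>0$, and let $0<\varepsilon\le L^2/\rho$. Within*

$$C\big(L^3\rho^{-3/2}+\sqrt\rho\,F_0\big)^{7/6}\varepsilon^{-7/4}\tag{37}$$

*iterations, it stops at a stationary point or forms an average with $\|g(\bar x_k)\|\le\varepsilon$.*

*Proof.* At the first step of a cycle, $\|g_1\|^2=h_1\le CL\Delta_1$ by (17). Summing over the cycles proves the first statement.

For the second, put

$$m=\big\lfloor(L^2/(\rho\varepsilon))^{1/4}\big\rfloor\ge1,\qquad \gamma=\varepsilon/2,\qquad c_0=\min\{\delta/\sqrt2,\ C_2^{-2}\}.$$

Consider a cycle of length at least $m$ with $D\le c_0m^2\gamma^2/L$. Let $k\le m$ be the first index with $\|q_k\|\le\gamma$, and set $k=m$ if there is none. By (16), the points $x_1,\dots,x_k$ lie within distance $\ell=m^2\gamma/L$ of $x_1$.

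If there were no such index, the cycle would take at least $m$ steps. Since $\rho\ell\le L/m$, (32) would hold with $A=\nabla^2f(x_1)$. Lemma 9 would then give $\|q_m\|\le\gamma$, a contradiction. Hence $\|q_k\|\le\gamma$.

We have $q_k=\sum_j\pi_jg_j$ and $\bar x_k=\sum_j\pi_jx_j$ with the same convex weights $\pi_j$. Expanding each $g_j$ about $\bar x_k$ gives

$$\|g(\bar x_k)-q_k\|\le\frac\rho2\sum_j\pi_j\|x_j-\bar x_k\|^2\le\frac{\rho\ell^2}{2}\le\frac\gamma2.$$

Thus $\|g(\bar x_k)\|\le\varepsilon$. Consequently, every cycle of length at least $m$ either supplies the required average or decreases $f$ by more than $c_0m^2\gamma^2/L\ge c\varepsilon^{3/2}/\sqrt\rho$.

Auxiliary cycle $j$ has length at least $m$ when $j\ge m^6$. The average is therefore found by the end of auxiliary cycle $J$, for some

$$J\le m^6+1+C\sqrt\rho\,F_0\varepsilon^{-3/2}.$$

The first $J$ auxiliary cycles have total length $T\le2J^{7/6}$. They are completed in the first stage at which the total main length reaches $T$. The first stage has main length at most $\lceil3/\delta\rceil$, and each later stage multiplies the total by at most $1+2\lceil3/\delta\rceil$. Hence at most $CT$ iterations have been made. Since $1\le m^6\le L^3(\rho\varepsilon)^{-3/2}$, this proves (37). $\square$

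## 4. Sharpness and Discussion

The two special bounds of Theorem 8 have the best possible order among methods whose steps lie in the span of the gradients at their iterates. This remains true if those methods are given exact searches. Indeed, for every $k$ and $\kappa=L/\mu>1$, there is a quadratic with spectrum in $[\mu,L]$ on which the gap after $k$ such steps is at least

$$F_0\Big/T_k\Big(\frac{\kappa+1}{\kappa-1}\Big)^2,$$

where $T_k$ is the Chebyshev polynomial [25]. For $\kappa\ge2$ and $\varepsilon\le F_0/2$, this forces $\Omega(\sqrt\kappa\ln(F_0/\varepsilon))$ iterations. Taking $\varepsilon=F_0/2$ and $R^2=2F_0/\mu$ gives $\Omega(\sqrt{LR^2/\varepsilon})$. Thus the worst admissible WWP steps cost only a constant factor in the optimal worst-case iteration count.

For the other values of $\nu$ and $\theta$, (29) agrees with the rates of Nemirovski and Nesterov [26]; see also [27]. Algorithm 2 attains them without knowing $L$, $R$, $\nu$, $\theta$, or $f^*$.

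The exponent in (37) is that of [24, 28], where the methods prescribe their own step lengths. If $L$, $\rho$, and $\varepsilon$ are known, every cycle may be given the length $m$ from the proof of Theorem 10. That proof then yields the bound $m+CL^{1/2}\rho^{1/4}F_0\varepsilon^{-7/4}$. Recognizing the required average costs at most one extra gradient per cycle, at the first index with $\|q_k\|\le\varepsilon/2$.

The results have the following limitations:

- They concern the restarted three-term direction (10). No rate is claimed for the two-term direction (3) or for the formula of [8].
- They count line searches, not the trial evaluations inside each search.
- The convex bound uses the radius of the initial level set, which may exceed the initial distance to a minimizer.
- The constants have not been optimized, and no numerical experiments are reported.

## 5. Conclusion

We added a gradient term to the shortest residual direction, switched on by a test on consecutive gradients. The resulting method reduces to linear CG between restarts on strictly convex quadratics with exact searches. Under every Wolfe-Powell line search, it attains the optimal orders for smooth convex functions with bounded level sets and for smooth strongly convex functions. For nonconvex functions that are bounded below and have Lipschitz gradient and Hessian, it finds an $\varepsilon$-stationary average in $O(\varepsilon^{-7/4})$ iterations.
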